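# Nearby and Well-Posed: The Exact Exponent of Regularization for Degenerate Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** semidefinite programming, facial reduction, backward error, distance to ill-posedness, numerical rank.

**AMS subject classifications:** 90C22, 90C31, 65K10, 65F35

## Abstract

Numerical facial reduction replaces a nearly ill-posed semidefinite program, SDP, by the exact reduction of a nearby one. We determine how well-posed the result can be guaranteed to be. We require that the Slater margin of the reduced problem be at least $\kappa$ times the backward error, and that every normalized feasible slack stay within a tolerance $\eta$ of the new feasible set.

For matrices of order $n\ge3$ and every sufficiently small fixed $\eta>0$, the best margin that can be guaranteed is $\kappa^{-p_n}$, up to factors depending only on $n$ and $\eta$. Here
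$$p_1=p_2=0,\qquad p_{r+1}=3p_r+p_{r-1}+2,$$
so $p_n$ grows like $\big((3+\sqrt{13})/2\big)^n$. For the numerical rank of a single matrix, the corresponding exponent is $n-1$. The obstruction does not depend on the preprocessing algorithm, and the bound is attained by a nearby problem that needs at most one facial reduction step.

## 1 Introduction

This paper studies the limits of preprocessing for the SDP
$$\text{(P)}\qquad \sup_y\Big\{b^Ty:\ C-\sum_{i=1}^m y_iA_i\succeq0\Big\},$$
where $C,A_1,\dots,A_m$ lie in the space $\mathbb S^n$ of real symmetric matrices. We assume that (P) is feasible. If it is not strictly feasible, facial reduction [2] restricts it to a face of the semidefinite cone on which the Slater condition holds.

Cheung, Schurr and Wolkowicz [3] gave a numerical version of this process, modelled on rank-revealing matrix factorizations. It also applies when the Slater condition only nearly fails. They solve an auxiliary problem (AP), whose optimal value $\delta^*$ measures how close the condition is to failing, and then rotate and truncate the data. Under suitable hypotheses, one computed step is an exact step for data perturbed by an amount of order $\sqrt{\delta^*}$, plus truncation terms [3, Theorem 4.9]. The goal is a reduced problem that is both *nearby* and *well-posed*.

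We ask how far these two properties can be achieved together. Adding a small multiple of the identity to the slack already gives a nearby, strictly feasible problem. But the margin this guarantees is only of the size of the perturbation. Truncation is valuable when it gives a margin much larger than the perturbation, for then the reduced problem is well-posed at the accuracy to which it is known. The same separation defines the numerical rank of a matrix [5].

We therefore require the margin to be at least $\kappa$ times the backward error. We also require that the feasible set not be cut down appreciably. Theorem 2.2 shows that the best guaranteed margin is then of order $\kappa^{-p_n}$, with the following exponents.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| one matrix | 2 | 3 | 4 | 5 | 6 | 7 |
| SDP | 2 | 8 | 28 | 94 | 312 | 1032 |

The closest earlier result is the one-step analysis in [3], which recent work still quotes as the available stability guarantee [6]. It does not bound the margin of the reduced problem. Sturm's error bound [14], and later work such as [7, 8, 13], estimate the distance from an approximate solution to the feasible set of a given instance. The behavior of a given singular SDP under perturbation is studied in [11]. In contrast, we choose the most favorable perturbation and ask for a guarantee that is uniform over all instances. We know of no earlier bound for this question.

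Our margin is a form of Renegar's distance to ill-posedness [10], stated for subspaces as in [1]. Doubly exponential scales in SDP are familiar from Khachiyan's repeated squaring example; see [9]. Small scales alone cause no difficulty here, since truncation is meant to remove them. Our instances have to obstruct every truncation, under every rotation and every small change of the data.

### 1.1 Outline

Section 1.2 defines margin, backward error and loss. Section 2 treats one matrix and one variable, and then states the main theorem. Section 3 collects three lemmas. Section 4 constructs the regularization, and Section 5 constructs the instance that matches it. Section 6 contains concluding remarks.

### 1.2 Preliminary definitions

We use the trace inner product and the Frobenius norm, and write $\|\cdot\|_2$ for the spectral norm. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. For a subspace $V\subseteq\mathbb R^n$, let $\mathbb S(V)$ be the space of symmetric matrices with range in $V$. The orthogonal projection onto a subspace $L\subseteq\mathbb S^n$ is $P_L$.

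The face chosen in [3] does not depend on $b$. The minimal face of (P) depends only on
$$L=\operatorname{span}\{C,A_1,\dots,A_m\}.$$
Indeed, adding a large multiple of a feasible slack to any positive semidefinite element of $L$ gives a positive multiple of a feasible slack. We therefore work with subspaces, and put
$$K(L)=\{Z\in L:\ Z\succeq0,\ \|Z\|\le1\}.$$

Call $L$ *feasible* if $K(L)\ne\{0\}$. Its *order* $r$ is the largest rank in $K(L)$. If $V$ is the range of an element of $K(L)$ of that rank, then $K(L)\subseteq\mathbb S(V)$, and exact facial reduction returns $L\cap\mathbb S(V)$. The *margin* of $L$ is
$$\rho(L)=\max_{Z\in K(L)}\lambda_r(Z)\in(0,1].$$
When the reduced problem is written with orthonormal data, the optimal value of its auxiliary problem (AP) is $\sqrt r\,\rho(L)$; see Lemma 3.1. Thus the margin is the measure of well-posedness used in [3].

**Definition 1.1.** A *regularization* of a feasible $L$ is any feasible subspace $L'\subseteq\mathbb S^n$ with $\dim L'=\dim L$. Its *margin*, *backward error* and *loss* are
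$$\rho=\rho(L'),\qquad \varepsilon=\max_{W\in L',\,\|W\|=1}\operatorname{dist}(W,L),\qquad \operatorname{loss}=\max_{Z\in K(L)}\operatorname{dist}(Z,L'\cap\mathbb S^n_+).$$

The number $\varepsilon$ is the sine of the largest principal angle between $L$ and $L'$, so it is symmetric in the two spaces. The output of any backward stable facial reduction that ends with a strictly feasible problem is the exact reduction of such an $L'$.

Projection onto a closed convex cone does not increase norms, so $L'\cap\mathbb S^n_+$ may be replaced by $K(L')$ in the definition of loss. Hence
$$\operatorname{loss}=\max_{\|G\|\le1}\Big(\max_{Z\in K(L)}\langle G,Z\rangle-\max_{W\in K(L')}\langle G,W\rangle\Big).$$
Small loss means that no normalized optimal value is seriously underestimated. This is a natural demand on a preprocessor that does not see the objective. The feasible set is allowed to grow.

## 2 Framework for Regularization

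### 2.1 The case of one matrix

Let $L=\operatorname{span}\{C\}$, with $C\succeq0$ and $\|C\|=1$. Truncate the spectrum at the first place where it drops by a factor of at least $\sqrt n\,\kappa$, and keep all of it if there is no such place. This gives
$$\rho\ge\kappa\varepsilon,\qquad \rho\ge n^{-1/2}(\sqrt n\,\kappa)^{-(n-1)}.$$
A geometrically decreasing spectrum shows that the exponent $n-1$ cannot be improved. This is the classical situation for numerical rank.

### 2.2 The case of one variable

One variable already changes the behavior. Let $n=2N\ge4$ and $0<\theta\le\frac12$. Put $a_0=1$, $a_j=\theta a_{j-1}^2$, and $\Delta=\operatorname{Diag}(a_0,\dots,a_{N-1})$. Define
$$C=\begin{bmatrix}I&0\\0&\Delta^2\end{bmatrix},\qquad A=\begin{bmatrix}0&\Delta\\ \Delta&0\end{bmatrix},\qquad L=\operatorname{span}\{C,A\}.$$
Then $C-yA\succeq0$ exactly when $y\in[-1,1]$. The next result covers every regularization that does not collapse this interval to a point.

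**Proposition 2.1.** *Let $L'$ be a regularization of this $L$ such that $L'\cap\mathbb S^n_+$ is not a single ray. Then*
$$\rho\le\theta^{\,2^N-2}+\frac{2\sqrt n}{\theta}\,\varepsilon .$$
*If $L'$ is not strictly feasible, then also $\varepsilon\ge\sqrt{\rho(L)/(2n)}$.*

*Proof.* Let $r$ be the order of $L'$. Since $C\perp A$ and $\|C\|\ge1$, every $W\in K(L')$ is within $\varepsilon$ of a matrix $uC+u'A$ with $|u|\le1$. If $r>N$, the principal block of $A$ on the indices $r,\dots,n$ vanishes. Interlacing then gives
$$\rho\le\lambda_r(C)+\varepsilon. \tag{2.1}$$
For $r\le N$ this holds because $\lambda_r(C)=1$. Since $\lambda_n(C)=\theta^{2^N-2}$, the case $r=n$ is settled. Taking $L'=L$ also shows that $\rho(L)\le\lambda_n(C)$.

Now let $r<n$. The two-dimensional space $L'$ is spanned by its semidefinite elements, so $L'\subseteq\mathbb S(V)$ with $\dim V=r$. Every unit vector $v\perp V$ therefore satisfies $\|Cv\|,\|Av\|\le\sqrt n\,\varepsilon$. As $C^2+A^2\succeq C$, we obtain
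$$\lambda_{r+1}(C)\le2n\varepsilon^2.$$
This proves the last assertion. By construction, $\theta\lambda_r(C)\le\sqrt{\lambda_{r+1}(C)}$. So (2.1) gives $\rho\le(\sqrt{2n}+1)\varepsilon/\theta\le2\sqrt n\,\varepsilon/\theta$. ∎

Thus a backward error of order $\sqrt{\delta^*}$, as in [3, Theorem 4.9], is unavoidable for any method that reduces this problem and keeps its variable. Moreover, for $\theta=\frac12$, any such regularization with $\rho\ge8\sqrt n\,\varepsilon$ has $\rho\le2^{\,3-2^{n/2}}$. At $n=12$ this is $2^{-61}$.

### 2.3 The general case

Define
$$p_1=p_2=0,\qquad p_{r+1}=3p_r+p_{r-1}+2\quad(r\ge2). \tag{2.2}$$

**Theorem 2.2.** *Let $n\ge3$.*

1. *For each $\eta\in(0,1)$ there is $c(n,\eta)>0$ with the following property. For every $\kappa\ge1$, every feasible $L\subseteq\mathbb S^n$ has a regularization with*
$$\operatorname{loss}\le\eta,\qquad\rho\ge\kappa\varepsilon,\qquad\rho\ge c(n,\eta)\,\kappa^{-p_n}.$$
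*This regularization needs at most one facial reduction step.*

2. *There are $\eta_n,C_n>0$ with the following property. For every $\kappa\ge1$ there is a strictly feasible $L\subseteq\mathbb S^n$, of dimension at most $n+2$, such that every regularization with $\operatorname{loss}\le\eta_n$ and $\rho\ge\kappa\varepsilon$ has*
$$\rho\le C_n\,\kappa^{-p_n}.$$

In Item 2 the backward error must be at most $C_n\kappa^{-(p_n+1)}$. As $\kappa\to\infty$, each digit of separation therefore costs $p_n+1$ digits of backward accuracy in the worst case.

## 3 Theory

Throughout this section $L$ is feasible. The first two lemmas are standard.

### 3.1 The auxiliary problem

Let $\delta=\max\{\lambda_n(Z):Z\in L,\ \|Z\|\le1\}$. The following is the duality for (AP) in [3, Section 3.3], with the trace normalized to one.

**Lemma 3.1.** *We have $\delta=\min\{\|P_LD\|:D\succeq0,\ \operatorname{trace}D=1\}$. There is a unit matrix $Z^\delta\in K(L)$ with $\lambda_n(Z^\delta)=\delta$. The range of any minimizer $D$ lies in the eigenspace of $Z^\delta$ for the eigenvalue $\delta$.*

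*Proof.* The identity is the minimax theorem applied to $\langle Z,D\rangle$. If $\delta>0$, let $Z^\delta$ be a maximizer. If $\delta=0$, take any unit element of $K(L)$. In both cases $Z^\delta-\delta I\succeq0$ and $\langle D,Z^\delta-\delta I\rangle\le0$, so $(Z^\delta-\delta I)D=0$. ∎

### 3.2 A rank-revealing rotation

Our main rotation comes from a feasible matrix of maximal determinant. Such analytic centers are used for facial reduction in [12].

**Lemma 3.2.** *There is a unit matrix $Z^*\in K(L)$ such that $Z\preceq nZ^*$ for all $Z\in K(L)$.*

*Proof.* Restrict all matrices to the range $V$ of a maximum rank element of $K(L)$. Let $Z^*$ maximize the determinant over $K(L)$. It has unit norm by homogeneity. First order optimality gives $\operatorname{trace}((Z^*)^{-1}Z)\le\dim V\le n$ for every $Z\in K(L)$, which implies the claim. ∎

### 3.3 From a truncation to a nearby problem

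The next lemma shows when a truncated subspace is contained in the exact reduction of a nearby problem. It uses the projection of the data from [3, (4.16)].

**Lemma 3.3.** *Let $V\subseteq\mathbb R^n$ have dimension $r$, $1\le r<n$. Let $\Pi$ be the orthogonal projection onto $\mathbb S(V)$, and let $0<\alpha\le\frac18$. Suppose that:*

1. *$M\subseteq L$ is a subspace with $\|Y-\Pi Y\|\le\alpha\|Y\|$ for all $Y\in M$;*
2. *$\Pi M$ contains a positive semidefinite matrix of rank $r$;*
3. *some unit positive semidefinite $D\in\mathbb S(V^\perp)$ has $\|P_LD\|\le\alpha$.*

*Then $L$ has a regularization $L'\supseteq\Pi M$ of order $r$, with $\varepsilon\le5\alpha$, that needs one facial reduction step.*

*Proof.* Perturb $D$ to a unit matrix $D'\in\mathbb S(V^\perp)$ that is positive definite on $V^\perp$ and has $\|P_LD'\|\le2\alpha$. For $Y\in M$ and $Y'\in L\cap M^\perp$, define
$$J(Y+Y')=\Pi Y+Y'-\langle Y',D'\rangle D'.$$
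Then $\|JZ-Z\|\le3\alpha\|Z\|$ on $L$. So $L'=J(L)$ has the dimension of $L$, and $\varepsilon\le3\alpha/(1-3\alpha)\le5\alpha$.

Since $L'\perp D'$, one step with the exposing vector $D'$ restricts $L'$ to $\mathbb S(V)$. By hypothesis 2, the Slater condition holds there. ∎

## 4 Regularization with the Optimal Exponent

We prove Theorem 2.2, Item 1. The constants in $O(\cdot)$ depend only on $n$. We use a parameter $\zeta>0$ that is sufficiently small in terms of $n$ and $\eta$ alone.

Rotate so that the matrix of Lemma 3.2 is $Z^*=\operatorname{Diag}(s_1,\dots,s_n)$ with $s_1\ge\dots\ge s_n$, and put $s_{n+1}=0$. Let $Z^\delta$ and $D$ be as in Lemma 3.1.

### 4.1 A feasible cone close to a ray

Suppose first that $s_2\le\zeta^2$. By Lemma 3.2, every unit $Z\in K(L)$ equals $e_1e_1^T+O(\zeta)$.

Let $\mu_i=\lambda_i(Z^\delta)$ and $\mu_{n+1}=0$. Take the least $r$ with $\mu_{r+1}\le\zeta\mu_r/\kappa$. Then
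$$\mu_r\ge n^{-1/2}(\zeta/\kappa)^{n-1}.$$
If $r=n$, take $L'=L$, which has $\rho\ge\mu_n$ and zero backward error and loss.

Otherwise, let $V$ be spanned by the first $r$ eigenvectors of $Z^\delta$, and let $M=\operatorname{span}\{Z^\delta\}$. Lemma 3.1 gives $D\in\mathbb S(V^\perp)$ and $\|P_LD\|=\mu_n\le\mu_{r+1}$. Also $\|D\|\ge n^{-1/2}$. So Lemma 3.3 applies with $\alpha=\sqrt n\,\zeta\mu_r/\kappa$. The resulting $L'$ contains $\Pi Z^\delta$, and hence
$$\rho\ge\mu_r,\qquad\varepsilon=O(\zeta\mu_r/\kappa),\qquad\operatorname{loss}=O(\zeta).$$
Since $n-1\le p_n$, this settles the case $s_2\le\zeta^2$.

**Remark 4.1.** The hypothesis on $s_2$ was used only to bound the loss. If the loss is unrestricted, every feasible SDP admits the exponent $n-1$ of a single matrix. The larger exponent comes from having to keep the feasible set.

### 4.2 Choice of the face

Now suppose that $s_2>\zeta^2$. Take the least $r\ge2$ such that
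$$s_{r+1}\le\zeta^4\kappa^{-2}s_r^3s_{r-1}. \tag{4.1}$$
The reverse inequality holds at the indices $2,\dots,r-1$. Induction using (2.2) gives
$$s_r\ge c(n,\zeta)\,\kappa^{-p_r}\ge c(n,\zeta)\,\kappa^{-p_n}. \tag{4.2}$$
If $r=n$, take $L'=L$. Otherwise let $V=\operatorname{span}\{e_1,\dots,e_r\}$, let $\Pi$ be the projection onto $\mathbb S(V)$, and let $\Pi^\perp$ be the complementary projection. Set
$$\alpha=\zeta s_r/\kappa,\qquad\omega=\zeta\sqrt{s_rs_{r-1}}.$$
Both are at most $\zeta$, and (4.1) says that $\sqrt{s_{r+1}}\le\alpha\omega$. Lemma 3.2 and semidefiniteness give
$$\|\Pi^\perp Z\|=O(\alpha\omega)\qquad\text{for all }Z\in K(L). \tag{4.3}$$

We next find an approximate exposing vector in $\mathbb S(V^\perp)$. We have $\langle D,Z^*\rangle\le\delta\le ns_n\le ns_{r+1}$. Therefore
$$\operatorname{trace}\Pi D\le ns_{r+1}/s_r\le n\alpha^2.$$
As $D\succeq0$ has trace one, it differs by $O(\alpha)$ from its compression to $V^\perp$. Normalizing that compression gives a matrix $D_0$ with
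$$0\preceq D_0\in\mathbb S(V^\perp),\qquad\|D_0\|=1,\qquad\|P_LD_0\|=O(\alpha). \tag{4.4}$$

### 4.3 Choice of the subspace

As in [3, Section 4.1.1], we split $L$ by its principal angles with $\mathbb S(V)$. Let $L_0$ be spanned by the right singular vectors of $\Pi^\perp|_L$ with singular value at most $\alpha$. Let $L_1$ be its orthogonal complement in $L$.

Write $Z\in K(L)$ as $Y(Z)+E(Z)$, with $Y(Z)\in L_0$ and $E(Z)\in L_1$. The spaces $\Pi^\perp L_0$ and $\Pi^\perp L_1$ are orthogonal, so (4.3) yields
$$\|\Pi^\perp E(Z)\|=O(\alpha\omega),\qquad\|E(Z)\|=O(\omega). \tag{4.5}$$

Discarding $E(Z)$ changes the $(i,j)$ entry of $\Pi Z$ by $O(\omega)$. This is small compared with $\sqrt{s_is_j}$, except possibly at the entry $(r,r)$. We control that entry by tilting $L_0$.

Choose $E^\circ$ among the matrices $\pm E(Z)$, $Z\in K(L)$, so as to maximize its $(r,r)$ entry. Then $E^\circ_{rr}\ge|E(Z)_{rr}|$ for all $Z\in K(L)$. Define
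$$\Phi(Y)=Y+2(\operatorname{trace}Y)E^\circ,\qquad M=\Phi(L_0)\subseteq L.$$
By (4.5), every $Y\in L_0$ satisfies
$$\|\Phi(Y)-Y\|=O(\zeta)\|Y\|,\qquad\|\Pi^\perp\Phi(Y)\|=O(\alpha)\|Y\|. \tag{4.6}$$

For a unit $Z\in K(L)$, put $\bar Z=\Pi\Phi(Y(Z))\in\Pi M$. Then
$$\bar Z=\Pi Z+F,\qquad F=\Pi\big(2(\operatorname{trace}Y(Z))E^\circ-E(Z)\big),\qquad\|F\|=O(\omega).$$
Since $\operatorname{trace}Y(Z)\ge1-O(\zeta)\ge\frac12$, we have $F_{rr}\ge0$. All other entries with $i,j\le r$ satisfy $|F_{ij}|=O(\zeta)\sqrt{s_is_j}$. Hence, for some $\xi=O(\zeta)\le\frac12$ independent of $Z$,
$$\bar Z\succeq\Pi Z-\xi\,\Pi Z^*. \tag{4.7}$$
In particular $\bar Z^*\succeq(1-\xi)\Pi Z^*$, so $\bar Z^*$ is positive semidefinite of rank $r$.

By (4.4) and (4.6), Lemma 3.3 now gives a regularization $L'\supseteq\Pi M$ of order $r$, with $\varepsilon=O(\zeta s_r/\kappa)$. Since $\|\bar Z^*\|\le1+O(\zeta)$, its margin is at least $s_r/2$.

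For every unit $Z\in K(L)$, inequality (4.7) shows that $\bar Z+2\xi\bar Z^*$ is a positive semidefinite element of $L'$. It lies within $O(\zeta)$ of $Z$. For small $\zeta$ we therefore have $\operatorname{loss}\le\eta$ and $\rho\ge\kappa\varepsilon$. Together with (4.2), this proves Theorem 2.2, Item 1. ∎

## 5 Worst Case Instance

We now construct an instance in which the gap (4.1) is just missed at every index. For each $2\le r<n$, it has a variable of range about $\sqrt{s_rs_{r-1}}$ that cannot be eliminated. Keeping this variable on a face of order $r$ will force a backward error of order $\sqrt{s_{r+1}/(s_rs_{r-1})}$.

### 5.1 A modified Hankel matrix

Fix $n\ge3$. Let $T=\{1,\dots,n+2\}$ and $g(t)=(1,t,\dots,t^{n-1})^T$.

For $3\le i\le n$, let $T_i$ consist of the $\lfloor(i+3)/2\rfloor$ smallest elements of $T$ if $i$ is odd, and of the $\lfloor(i+3)/2\rfloor$ largest if $i$ is even. Sets whose indices have the same parity are nested. Sets whose indices have opposite parity are disjoint. Consequently
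$$|T_i|\le i,\qquad|T_i\cup T_{i-1}|=i+2\quad(i\ge4),\qquad|T_i\cup T_j|\le i+1\quad(3\le j\le i-2). \tag{5.1}$$

**Lemma 5.1.** *There is a symmetric $n\times n$ matrix of polynomials $x_{ij}(t)$ such that:*

1. *$x_{1j}=t^{j-1}$ and $x_{2j}=t^j$ for all $j$;*
2. *$x_{i-1,i}=x_{i,i-1}$ has degree exactly $i+1$ for $i\ge4$, and every other entry has $\deg x_{ij}\le\max\{i,j\}$;*
3. *if $i\ge3$ and $t\in T_i$, then $x_{ij}(t)=t^{i+j-2}$ for all $j$;*
4. *$(x_{ij}(t))\succeq g(t)g(t)^T$ for all $t\in T$.*

*Proof.* Define the first two rows and columns by Item 1. For distinct $i,j\ge3$, let $x_{ij}$ be the polynomial of least degree that interpolates $t^{i+j-2}$ on $T_i\cup T_j$.

For $i\ge3$, let $f_i$ be the polynomial of least degree that interpolates $t^{2i-2}$ on $T_i$. Let $q_i=\pm\prod_{\tau\in T_i}(t-\tau)$. Since $T_i$ is an initial or final segment of $T$, the sign can be chosen so that $q_i>0$ on $T\setminus T_i$. (Such polynomials expose faces of the cyclic polytope [4].) Put $x_{ii}=f_i+\gamma q_i$, with $\gamma>0$ to be chosen.

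Item 3 holds by construction, and (5.1) gives the upper bounds on the degrees. The coefficient of $t^{i+1}$ in $x_{i-1,i}$ is the divided difference of $t^{2i-3}$ at $i+2$ positive nodes. It is positive because $2i-3\ge i+1$. This proves Item 2.

Finally, fix $t\in T$ and consider $(x_{ij}(t))-g(t)g(t)^T$. Rows 1 and 2 vanish, as does each row $i$ with $t\in T_i$. The remaining diagonal entries tend to $+\infty$ with $\gamma$, while the off-diagonal entries do not depend on $\gamma$. A large $\gamma$ gives Item 4. ∎

Fix these polynomials. From here on, all constants depend only on $n$. The largest degree in the leading $r\times r$ block is
$$d(2)=2,\qquad d(3)=3,\qquad d(r)=r+1\quad(r\ge4).$$
For $y=(y_0,\dots,y_{d(n)})$, let $X(y)$ be obtained from $(x_{ij}(t))$ by replacing each $t^k$ with $y_k$. For $0<\theta<1$, define
$$s_i=\theta^{p_i},\qquad S=\operatorname{Diag}(s_1,\dots,s_n),\qquad Z(y)=S^{1/2}X(y)S^{1/2},$$
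and let $L_\theta$ be the space of all the matrices $Z(y)$.

Put $Z_t=Z(1,t,\dots,t^{d(n)})$ for $t\in T$. By Lemma 5.1, each $Z_t$ is positive semidefinite and their sum is positive definite. So $L_\theta$ is strictly feasible, of dimension at most $n+2$.

**Theorem 5.2.** *There are $\theta_n,\eta_n,B_n>0$ such that, for $0<\theta\le\theta_n$, every regularization of $L_\theta$ with $\operatorname{loss}\le\eta_n$ satisfies*
$$\rho\le B_n\Big(\theta^{p_n}+\frac{\varepsilon}{\theta}\Big).$$

This implies Theorem 2.2, Item 2. For $\kappa\ge2B_n/\theta_n$, choose $\theta=2B_n/\kappa$. Then $\rho\ge\kappa\varepsilon$ gives $\rho\le2B_n\theta^{p_n}$. The bounded range of smaller $\kappa$ is covered by $\rho\le1$, after enlarging $C_n$.

### 5.2 Scaling of the variables

We assign a *pivot* position to each variable.

| variable | $y_0$ | $y_1$ | $y_2$ | $y_3$ | $y_4$ | $y_k$, $k\ge5$ |
|---|---|---|---|---|---|---|
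| pivot | $(1,1)$ | $(1,2)$ | $(2,2)$ | $(2,3)$ | $(2,4)$ | $(k-2,k-1)$ |

The polynomial in the pivot of $y_k$ has degree exactly $k$. For $r\ge2$, this pivot lies in the leading $r\times r$ block if and only if $k\le d(r)$. Hence that block, denoted $X_r(y)$, is an injective linear function of $(y_0,\dots,y_{d(r)})$.

Let $w_k=\sqrt{s_is_j}$, where $(i,j)$ is the pivot of $y_k$. Since $s_1=s_2=1$, we have $w_{d(r)}=\sqrt{s_rs_{r-1}}$. The recurrence (2.2) becomes
$$\sqrt{s_{r+1}}=\theta\,s_r\,w_{d(r)}\qquad(2\le r<n). \tag{5.2}$$

**Lemma 5.3.** *Write $Z(y)=\sum_k y_kw_k\,G_k(\theta)$. As $\theta\to0$, each $G_k(\theta)$ converges to a nonzero matrix supported on the pivot of $y_k$ and its transpose.*

*Proof.* We must show that $\sqrt{s_is_j}=o(w_k)$ at every other position $(i,j)$ where $y_k$ occurs.

- For $k\le2$ we have $w_k=1$, and the other positions lie outside the leading $2\times2$ block.
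- For $k=3,4$ we have $w_k=\sqrt{s_k}$. Every other position has $\max\{i,j\}>k$, or has $\max\{i,j\}=k$ and $\min\{i,j\}\ge3$.
- For $k\ge5$, every other position has $\max\{i,j\}\ge k$. By (5.2), $\sqrt{s_k}=\theta s_{k-1}w_k$.

In each case the claim follows. ∎

### 5.3 Feasible points of a nearby problem

**Lemma 5.4.** *Let $L'$ be any regularization of $L_\theta$, of order $r$. Every $W\in K(L')$ satisfies $W_{ii}=O(s_i+\varepsilon)$ for all $i$. Consequently $\rho=O(s_r+\varepsilon)$.*

*Proof.* Let $Z(y)$ be the projection of $W$ onto $L_\theta$. Then $\|W-Z(y)\|\le\varepsilon$ and $|y_0|,|y_1|,|y_2|\le1$. For $3\le k\le n$, the entry $(2,k)$ gives
$$\sqrt{s_k}\,|y_k|\le\sqrt{W_{kk}}+\varepsilon.$$

The claim is clear for $i\le2$. For $i\ge3$, the bound $\deg x_{ii}\le i$ gives
$$W_{ii}=O\Big(s_i+\varepsilon+\sum_{k=3}^{i}s_i\sqrt{W_{kk}/s_k}\Big).$$
By induction, the terms with $k<i$ are $O(s_i+\sqrt{s_i\varepsilon})=O(s_i+\varepsilon)$. The term with $k=i$ is $\sqrt{s_iW_{ii}}$, and it is absorbed using the arithmetic-geometric mean inequality. This proves the first claim.

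The second follows from interlacing, which gives $\lambda_r(W)\le\sum_{i\ge r}W_{ii}$. ∎

### 5.4 Proof of Theorem 5.2

Suppose the theorem is false. Then for each integer $\nu\ge2$ there are $\theta\le1/\nu$ and a regularization $L'$ of $L_\theta$ with
$$\operatorname{loss}\le1/\nu,\qquad\rho>\nu\,(\theta^{p_n}+\varepsilon/\theta).$$
We suppress the index $\nu$ and pass to subsequences as needed. We may assume that the order $r$ is constant. Lemma 5.4 then implies
$$r<n,\qquad\varepsilon=o(\theta s_r). \tag{5.3}$$
Let $V$ be the $r$-dimensional space with $K(L')\subseteq\mathbb S(V)$.

The matrices $Z_t$ are bounded and the loss tends to zero. So for each $t\in T$ there is $W_t\in L'\cap\mathbb S^n_+$ with $W_t-Z_t\to0$. Thus
$$W_t\to(e_1+te_2)(e_1+te_2)^T. \tag{5.4}$$
These limits are not proportional to one another, so $r\ge2$. Let $Z(y^t)$ be the projection of $W_t$ onto $L_\theta$. It differs from $W_t$ by $O(\varepsilon)$.

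**Step 1: the variables $y_0,\dots,y_{d(r)}$ all survive.** Consider the leading $r\times r$ block of $S^{-1/2}W_tS^{-1/2}$. It is positive semidefinite, and it is bounded by Lemma 5.4 and (5.3). It differs from $X_r(y^t)$ by $O(\varepsilon/s_r)=o(1)$.

Since $X_r$ is injective and does not depend on $\theta$, we may assume that
$$(y^t_0,\dots,y^t_{d(r)})\to z^t,\qquad X_r(z^t)\succeq0.$$
By (5.4), $(z^t_0,z^t_1,z^t_2)=(1,t,t^2)$. The quadratic form of $X_r(z^t)$ therefore vanishes at $te_1-e_2$, so this vector lies in its kernel. By Lemma 5.1, Item 1, this means that $z^t_k=tz^t_{k-1}$ for $1\le k\le r$. Hence
$$z^t_k=t^k\qquad(0\le k\le r). \tag{5.5}$$
The first column of $X_r(z^t)$ is thus $g_r(t)=(1,t,\dots,t^{r-1})^T$. Taking the Schur complement of the entry $(1,1)$ gives
$$R_t:=X_r(z^t)-g_r(t)g_r(t)^T\succeq0. \tag{5.6}$$

Suppose that $r\ge4$ and $t\in T_i$, where $i\in\{r-1,r\}$. Since $\deg x_{ii}\le r$, equation (5.5) and Lemma 5.1, Item 3, give $(R_t)_{ii}=0$. So row $i$ of $R_t$ vanishes, and
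$$X_r(z^t)_{r-1,r}=t^{2r-3}=x_{r-1,r}(t).$$
The polynomial $x_{r-1,r}$ has degree exactly $r+1$. Together with (5.5), this forces $z^t_{r+1}=t^{r+1}$. By (5.1), there are $r+2$ such nodes $t$.

For every $r\ge2$ we have now found at least $d(r)+1$ nodes at which $z^t=(1,t,\dots,t^{d(r)})$. These vectors span $\mathbb R^{d(r)+1}$. For large $\nu$, so do the vectors $(y^t_0,\dots,y^t_{d(r)})$.

Hence there is a linear combination $W^\circ$ of the $W_t$, with $\|W^\circ\|=1$, whose projection $Z(y^\circ)$ onto $L_\theta$ satisfies
$$y^\circ_k=0\qquad(k<d(r)). \tag{5.7}$$
We have $W^\circ\in L'\cap\mathbb S(V)$, and so $\|W^\circ-Z(y^\circ)\|\le\varepsilon$.

**Step 2: the space $V$ converges to $V_0=\operatorname{span}\{e_1,\dots,e_r\}$.** Let $H=\sum_{t\in T}W_t$, partitioned into blocks $H_{11},H_{12},H_{21},H_{22}$ with $H_{11}$ of order $r$.

The matrix $\sum_{t\in T}g_r(t)g_r(t)^T$ is positive definite. By (5.6), there is $c>0$ such that $H_{11}\succeq cs_rI$ for large $\nu$. By Lemma 5.4 and (5.3), $\|H_{22}\|=O(s_{r+1}+\varepsilon)=o(s_r)$.

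The first $r$ columns of $H$ span $V$, so $V$ is the graph of $H_{21}H_{11}^{-1}$ over $V_0$. Since $H_{21}H_{11}^{-1}H_{12}\preceq H_{22}$,
$$\|H_{21}H_{11}^{-1}\|_2^2\le\frac{\|H_{22}\|_2}{cs_r}\to0.$$

**Step 3: the backward error is large.** By Step 2, the entries of $W^\circ$ outside the leading $r\times r$ block tend to zero. The same holds for
$$Z(y^\circ)=\sum_{k\ge d(r)}u_kG_k(\theta),\qquad u_k=y^\circ_kw_k.$$
By Lemma 5.3, the $G_k(\theta)$ converge to nonzero matrices with disjoint supports, so the $u_k$ are bounded. For $k>d(r)$ the pivot lies outside the leading block, so $u_k\to0$. Since $\|Z(y^\circ)\|\to1$, there is $c'>0$ with $|u_{d(r)}|\ge c'$ for large $\nu$.

Let $h=d(r)-r+1\in\{1,2\}$, and let $v$ be column $h$ of $Z(y^\circ)$. By Lemma 5.1, Item 1,
$$v_j=\sqrt{s_j}\;y^\circ_{j+h-2}.$$
By (5.7), the first $r$ entries of $v$ vanish, so $v\perp V_0$. By (5.2),
$$|v_{r+1}|=\frac{\sqrt{s_{r+1}}}{w_{d(r)}}\,|u_{d(r)}|\ge c'\theta s_r.$$
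Column $h$ of $W^\circ$ lies in $V$ and is within $\varepsilon$ of $v$. Using Step 2 once more,
$$\varepsilon\ge\operatorname{dist}(v,V)=(1-o(1))\|v\|\ge(1-o(1))\,c'\theta s_r.$$
This contradicts (5.3). Theorem 5.2 follows, and with it Theorem 2.2. ∎

## 6 Conclusions and future work

Every feasible SDP is close to one whose reduced form has a margin far larger than the perturbation, and which retains the original feasible set to any fixed tolerance. One facial reduction step suffices for the nearby problem. For $n\ge3$ and a sufficiently small tolerance, the guaranteed margin is of order $\kappa^{-p_n}$, and no choice of auxiliary problem, rank tolerance or number of iterations improves this exponent.

These results have three limitations. The construction in Section 4 uses exact information about the feasible set, so it proves existence and is not a finite precision algorithm. The constants in Theorem 5.2, including $\eta_n$, come from a compactness argument; Proposition 2.1 has explicit constants but a smaller exponent. Finally, as in [3], the reduced problem is obtained by orthogonal rotation, and we do not allow rescaling by an ill-conditioned congruence.

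It would be interesting to find the exact exponent for a prescribed number of variables, and for linear programs with diagonal perturbations.
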